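# Warped multivariate quantile regions: Brenier's theorem for singular copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

In [Faugeras and Rüschendorf, 2019], multivariate quantile regions are built from the optimal transportation plan between a copula and a spherical distribution. For a singular copula, this plan need not be induced by a rank map. We show that this obstruction is removed by an arbitrarily small random $C^{1,\alpha}$ diffeomorphism, called a warp. Let $d\ge2$ and $0<\alpha<1$. If a probability measure on $[0,1]^d$ vanishes on the sets of Hausdorff dimension at most $\alpha(d-1)$, then almost surely its warped image has a unique optimal map to every target with finite second moment. For small warps, the dimension $\alpha(d-1)$ cannot be lowered.

The result is quantitative, and for $\alpha<1/(d-1)$ it applies to each copula. Each distribution with continuous marginals then has, almost surely, quantile regions which are closed sets of exact level, equivariant under increasing changes of the marginal scales. For i.i.d. samples from an arbitrary distribution, the empirical regions converge at a polynomial rate, in expectation over the warp and the sample, uniformly in the distribution. Without the warp, no estimator is uniformly consistent.

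## 1 Introduction

### 1.1 Copulas, mass transportation and the existence of rank maps

In [Chernozhukov et al., 2017] and [Hallin et al., 2021], the rank of a point is its image under the optimal transportation map to a spherical distribution $P^S$ on the unit ball. The quantile region of level $\tau$ collects the points whose rank has norm at most $\tau$.

The rank map exists only under an assumption on the distribution. Absolute continuity suffices, see [Rüschendorf and Rachev, 1990] and [Brenier, 1991]. It is enough that the sets of Hausdorff dimension $d-1$ be null [McCann, 1995]. By [Gigli, 2011], which builds on [Zajíček, 1979], optimal maps to all targets exist exactly when no graph of a difference of convex functions is charged.

[Faugeras and Rüschendorf, 2017, 2019] weaken this requirement by a copula step (transportation at the copula level also appears in [Decurninge, 2014]). Their procedure has three steps:

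1. Replace $X$ by its distributional transform $U$, which has uniform marginals.
2. Couple $P^U$ optimally with $P^S$.
3. Carry the centered balls back to the observation space.

The regions so obtained are equivariant under increasing transformations of the marginals. If $P^X$ is discrete or absolutely continuous, then $P^U$ has a density and the second step is a mapping. The consistency results of [Faugeras and Rüschendorf, 2019] are stated in this setting.

### 1.2 Inspection of singular copulas

The copula step leaves singular dependence untouched. Let $X=(T,T)$ with $T$ uniform on $[0,1]$. The optimal plan spreads each point of the diagonal over a chord of the disk, so there is no rank map. Membership in a central region must be randomized, although the marginals are continuous. Singular components also arise in common shock models and under exact constraints between variables.

In view of Gigli's criterion, maps can only be gained by changing the cost. We show that a very small change is enough. We replace $U$ by $\Phi(U)$, where $\Phi$ is a random diffeomorphism close to the identity in $C^{1,\alpha}$. It is drawn once, and its law does not depend on $P^X$. The main result is that

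> after the warp, the dimension $d-1$ in McCann's condition can almost surely be replaced by $\alpha(d-1)$.

A diffeomorphism preserves dimension and singularity, so no density is created: the diagonal is still a $C^1$ curve. Since every copula has dimension at least one, the copula step and the warp together treat an arbitrary distribution.

The result follows from a bound on the mean oscillation of subdifferentials. The closest earlier work is [Carlier et al., 2025], where this oscillation is bounded for Lebesgue measure. Their covering estimate also handles measures of dimension $\sigma>d-1$, and gives nothing for $\sigma\le d-1$.

The passage from regularity of a potential to stability of maps, through the duality gap, is known. See [Li and Nochetto, 2021] and, for nonsmooth potentials, [Cazelles et al., 2026] and [Ruan, 2026]; see also [Ford, 2026] for plans. In particular, [Cazelles et al., 2026] obtain the rate $n^{-1/(4d)}$, for $d>2$, when the source has a bounded density and the supports are compact. The rate obtained below is slower for large $d$, but needs no assumption on the distribution.

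Random smooth perturbations are used here in the spirit of prevalence [Hunt et al., 1992]. Uniqueness of optimal plans for generic costs, a different question, is treated in [McCann and Rifford, 2016].

### 1.3 Outline

Section 2 states the main theorem and shows that its threshold is sharp. Section 3 defines the warped depth areas, and gives their exact level and their stability. Section 4 treats the empirical versions and compares them with the unwarped ones. The Appendix contains a covering lemma for convex functions, a concentration lemma for the warp, and the proofs of the main results.

### 1.4 Setting and notation

Throughout, $d\ge2$. We write $B(y,r)$ for closed balls, $B_\tau=B(0,\tau)$, and $|W|$ for the volume of a set $W$.

- **Reference distribution.** $S$ has a uniform direction and an independent norm which is uniform on $[0,1]$. Thus $P^S(B_\tau)=\tau$.
- **Copula step.** $X$ has an arbitrary c.d.f. $F$, with marginals $G_1,\dots,G_d$. Set
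$$G(x,v)_i=(1-v_i)G_i(x_i-)+v_iG_i(x_i).$$
If $V$ is uniform on $[0,1]^d$ and independent of $X$, then $U=G(X,V)$ has uniform marginals and determines $X$ almost surely [Rüschendorf, 2009].
- **Oscillation.** For a convex function $\psi:\mathbb R^d\to\mathbb R$,
$$\omega_r\psi(y)=\operatorname{diam}\partial\psi(B(y,r)).$$
As $r\downarrow0$, this tends to zero exactly when $\psi$ is differentiable at $y$.
- **Probabilities.** $\mathbb P,\mathbb E$ refer to the warp and to the sample, which are independent. $P,E$ refer to the remaining variables, such as $X,V,S$, with the warp and the sample held fixed.

## 2 Mass transportation after a random warp

### 2.1 Definition of the warp

Fix $0<\alpha<1$ and a smooth function $b:\mathbb R^d\to[0,1]$, equal to one on $[0,1]^d$ and supported in $(-1/2,3/2)^d$. Let $\xi_{k,z}$ be independent and uniform on $[-1,1]^d$. The warp is
$$\Phi(u)=u+\sum_{k\ge0}\varepsilon_k\sum_{z\in\mathbb Z^d}\xi_{k,z}\,b(2^ku-z),\qquad \varepsilon_k=\varepsilon\,2^{-k(1+\alpha)}.\tag{1}$$

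The $k$th term has first derivatives $O(\varepsilon2^{-k\alpha})$ and second derivatives $O(\varepsilon2^{k(1-\alpha)})$. Hence $\|\Phi-\mathrm{id}\|_{C^{1,\alpha}}\le C_0\varepsilon$ for every realization. We fix any
$$0<\varepsilon\le\min\{1/(2C_0),\,1/(8\sqrt d)\}.$$
Then $\Phi$ is a diffeomorphism of $\mathbb R^d$, and $\Phi$ and $\Phi^{-1}$ are 2-Lipschitz. Constants may depend on $d,\alpha,b,\varepsilon$ without mention.

### 2.2 Brenier's theorem below dimension $d-1$

We consider measures $\mu$ on $[0,1]^d$, of mass at most one, such that
$$\mu(A)\le K(\operatorname{diam}A)^\sigma\quad\text{for all Borel sets }A.\tag{2}$$
Every copula measure satisfies (2) with $\sigma=K=1$.

**Theorem 2.1.** *Let $\mu$ satisfy (2) with $\alpha(d-1)<\sigma\le d$, and let*
$$0<\kappa<\kappa^*(\sigma):=\frac{\sigma-\alpha(d-1)}{d(1+\alpha)}.$$
*Let $M_\mu=M_\mu(\Phi)$ be the smallest constant such that*
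$$\int\omega_r\psi(\Phi(u))\,\mu(du)\le M_\mu\,r^\kappa\tag{3}$$
*for all $r>0$ and all convex 1-Lipschitz functions $\psi$. Then, for every $q\ge1$,*
$$\mathbb E\,M_\mu^q\le C(q,\kappa,\sigma,K)<\infty.$$

The function $\psi$ in (3) may depend on $\Phi$, as transportation potentials do. This uniformity is the main difficulty of the proof.

**Corollary 2.2.** *Let $\mu$ be a probability measure on $[0,1]^d$ which vanishes on all Borel sets of Hausdorff dimension at most $\alpha(d-1)$. Then, with $\mathbb P$-probability one:*

1. *every convex function on $\mathbb R^d$ is differentiable $\Phi\#\mu$-almost everywhere;*
2. *for every probability measure $\nu$ with finite second moment, the quadratic optimal plan from $\Phi\#\mu$ to $\nu$ is unique, and is induced by the gradient of a convex function.*

*Proof.* Put $\sigma_j=\alpha(d-1)+1/j$ and
$$A_j=\{u:\ \mu(B(u,r))\le jr^{\sigma_j}\text{ for all }r>0\}.$$
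Outside $\bigcup_jA_j$, the upper $\sigma$-density of $\mu$ is infinite for every $\sigma>\alpha(d-1)$. That set therefore has dimension at most $\alpha(d-1)$ [Mattila, 1995, Theorem 6.9], and is $\mu$-null.

Apply Theorem 2.1 to each restriction $\mu|_{A_j}$ and let $r\downarrow0$. This proves 1 for Lipschitz convex functions. By localization, it holds for every convex function in the interior of its domain.

The boundary of a convex set is $\Phi\#\mu$-null too, since the distance to the set is convex and is not differentiable there. Every optimal plan is concentrated on the subdifferential of a convex function [Rüschendorf and Rachev, 1990], so it is induced by a gradient. Applying this to the average of two optimal plans gives uniqueness. □

### 2.3 Sharpness

**Theorem 2.3.**

1. *Let $0<\sigma<\alpha(d-1)$. There are a probability measure $\mu$ satisfying (2) for some $K$, and $\varepsilon_*>0$, with the following property. For every map $\Psi$ with $\|\Psi-\mathrm{id}\|_{C^{1,\alpha}}\le\varepsilon_*$, the optimal plan from $\Psi\#\mu$ to $P^S$ is not induced by a map.*
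2. *If $\alpha>1/(d-1)$, some copula measure has the same property.*
3. *For the comonotone copula, (3) fails for every $\kappa>1/d$, every finite constant and every realization of $\Phi$.*

Thus $1/(d-1)$ is the critical smoothness for copulas. Since $\kappa^*(1)\to1/d$ as $\alpha\downarrow0$, the exponents of Theorem 2.1 also approach the best one possible for copulas.

## 3 Warped depth areas

In Sections 3 and 4 we fix
$$0<\alpha<\frac1{d-1},\qquad 0<\kappa<\frac{1-\alpha(d-1)}{d(1+\alpha)},\qquad \gamma=\frac{\kappa}{1+\kappa},\tag{4}$$
and write $M_F=1+M_{P^U}$. By Theorem 2.1, each moment of $M_F$ is bounded uniformly over all c.d.f.s $F$. The constants $C$ below may depend on $\kappa$, but not on the distributions or the sample size.

### 3.1 Definitions

Let $Y=\Phi(U)$. Since $P^S$ has a positive density on $B_1$, there is a convex Lipschitz function $\varphi_F$ on $B_1$, unique up to a constant, with $\nabla\varphi_F\#P^S=P^Y$. Its conjugate
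$$\psi_F(y)=\max_{s\in B_1}\{\langle s,y\rangle-\varphi_F(s)\}$$
is convex and 1-Lipschitz on $\mathbb R^d$. The optimal coupling satisfies $S\in\partial\psi_F(Y)$.

The *rank* $R_F(x,v)$ is the element of least norm in $\partial\psi_F(\Phi(G(x,v)))$. The *depth area* and the *membership function* of level $\tau\in[0,1]$ are
$$Z_{\tau,v}=\{x:\ |R_F(x,v)|\le\tau\},\qquad z_\tau(x)=P(x\in Z_{\tau,V}).\tag{5}$$

The depth areas increase with $\tau$. If each coordinate of $X$ is transformed by an increasing bijection of $\mathbb R$, then $U$ is unchanged, and the depth areas undergo the same transformation as $X$.

### 3.2 Exact level

**Theorem 3.1.** *Assume (4) and let $F$ be any c.d.f. On the event $\{M_F<\infty\}$, which has probability one:*

1. *$R_F(X,V)$ has law $P^S$, and $Ez_\tau(X)=\tau$ for all $\tau$.*
2. *If the marginals are continuous, the depth areas are closed sets $Z_\tau$ which do not depend on $v$, and $P^X(Z_\tau)=\tau$ for all $\tau$.*
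3. *In general, if $\pi_F$ is the largest jump of the marginal c.d.f.s,*
$$\int_0^1E\big[z_\tau(X)(1-z_\tau(X))\big]\,d\tau\le CM_F\,\pi_F^{\kappa}.$$

*Proof.* 1. By (3), $\psi_F$ is differentiable at $Y$ almost surely. Hence the optimal $S$ equals $R_F(X,V)$.

2. Here $G(x,v)$ is continuous and does not depend on $v$. The set of $y$ such that $\partial\psi_F(y)$ meets $B_\tau$ is closed.

3. Let $V'$ be an independent copy of $V$. Twice the integral equals
$$E\big|\,|R_F(X,V)|-|R_F(X,V')|\,\big|.$$
This is at most $E\,\omega_r\psi_F(Y)$ for $r=2\sqrt d\,\pi_F$. □

Once the warp is drawn, randomization is thus needed only for marginal ties. Its extent is controlled by their size, whatever the dependence.

### 3.3 Stability

For a second c.d.f. $F'$, whose associated objects carry a prime, put
$$D(F,F')=E|R_F(X,V)-R_{F'}(X,V)|,\qquad \delta_\tau(F,F')=P(X\in Z_{\tau,V}\triangle Z'_{\tau,V}).$$
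Here $X$ has c.d.f. $F$. Conditioning on $X$ gives $E|z_\tau(X)-z'_\tau(X)|\le\delta_\tau$. On $\{M_F<\infty\}$,
$$\int_0^1\delta_\tau\,d\tau\le D,\qquad \sup_\tau\delta_\tau\le3\sqrt D.\tag{6}$$
The first bound is Fubini's theorem. The second follows from $\delta_\tau\le2h+D/h$ for $h>0$, which holds because $|R_F(X,V)|$ is uniform.

Let $\mathcal W_p$ be the Wasserstein distance, and set
$$\varrho_p(F,F')=\mathcal W_p(P^U,P^{U'})+\max_i\|G_i-G_i'\|_\infty.$$

**Theorem 3.2.** *Assume (4) and let $F$ be any c.d.f. On $\{M_F<\infty\}$, simultaneously for all c.d.f.s $F'$,*
$$D(F,F')\le CM_F\min\{\varrho_\infty(F,F')^\kappa,\ \varrho_1(F,F')^\gamma\}.$$
*In particular,*
$$D(F,F')\le CM_F\,\|F-F'\|_\infty^{\gamma/d}.\tag{7}$$

**Remark 1** (On the size of the modification). Suppose that $P^U$ has a density, as in the setting of [Faugeras and Rüschendorf, 2019], and let $\psi^0$ be the unwarped potential. Inequality (14) below, applied to the pair $U,\Phi(U)$, gives
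$$E|R_F(X,V)-\nabla\psi^0(U)|\le2E\,\omega_{2C_0\varepsilon}\psi^0(U).$$
The right side tends to zero with $\varepsilon$, so the unwarped ranks are recovered in the limit.

## 4 Empirical depth areas

### 4.1 Convergence for arbitrary distributions

The empirical ranks and depth areas are obtained by applying (5) to the empirical c.d.f. $F_n$, with the same warp. They are defined on all of $\mathbb R^d$. No parameter has to be adjusted to $n$.

**Theorem 4.1.** *Assume (4) and let $F$ be any c.d.f. on $\mathbb R^d$.*

1. *For a stationary ergodic sample, with $\mathbb P$-probability one,*
$$D(F,F_n)\to0,\qquad \sup_\tau\delta_\tau(F,F_n)\to0.$$
2. *For an i.i.d. sample and $n\ge2$,*
$$\mathbb E\,D(F,F_n)\le C\big(n^{-1/d}\log n\big)^{\gamma}.$$
3. *For an i.i.d. sample and all $\lambda>0$,*
$$\mathbb P\Big(D(F,F_n)>CM_F\,(\lambda/\sqrt n)^{\gamma/d}\Big)\le Ce^{-\lambda^2}.$$

By (6), the bounds pass to the depth areas and to the membership functions. With $\alpha$ small, part 2 gives every rate $n^{-c}$ with $c<1/(d(d+1))$, uniformly over all distributions.

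### 4.2 Comparison with the unwarped regions

Without the warp, the Markov kernel construction gives, for continuous marginals, the membership function
$$z^0_\tau(x)=P(|S|\le\tau\mid X=x),$$
where $(U,S)$ is the optimal coupling. These functions admit no distribution-free rate, whatever the estimator.

**Proposition 4.2.** *There is $c=c(d)>0$ such that, for every $n$ and every estimator $\hat z_\tau(x)$ based on $n$ i.i.d. observations,*
$$\sup_F\ \mathbb E\int_0^1E|\hat z_\tau(X)-z_\tau^0(X)|\,d\tau\ge c.$$
*The supremum is over the c.d.f.s with continuous marginals.*

## Conclusion

The copula step and the warp play complementary roles. The first guarantees dimension at least one. The second lowers to $\alpha(d-1)$ the dimension that Brenier's theorem requires. For $\alpha<1/(d-1)$, this has two consequences:

- Each distribution with continuous marginals almost surely has a rank map, and nested, closed, equivariant quantile regions of exact level.
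- The empirical ranks and regions obey finite-sample bounds with no condition on density, support or moments.

The results have the following limits:

- The population regions depend on the warp that was drawn, and the exceptional null set of warps depends on the copula.
- The sampling rate in Theorem 4.1 is not claimed to be optimal.
- For $d\ge3$, the case $\alpha=1/(d-1)$ for copulas is not decided here.

## 5 Appendix: Proofs

### 5.1 Coverings by ellipsoids adapted to a convex function

For a closed ellipsoid $W$, let $w(W)$ and $a(W)$ be its shortest and longest semi-axes, and let $\lambda W$ be its dilate about its center $y$. For convex $\psi$, set
$$h(\psi,W)=\max_{y+v\in W}\{\psi(y+v)+\psi(y-v)-2\psi(y)\}.$$
After subtracting an affine function supporting $\psi$ at $y$, one has $0\le\psi\le h(\psi,W)$ on $W$. Hence every second difference of $\psi$ along a segment in $W$ is at most $2h(\psi,W)$.

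The next lemma is related to the cap coverings of [Bárány and Larman, 1988]. Its proof uses the log-Laplace transform as in [Klartag, 2006] and [Bubeck and Eldan, 2015].

**Lemma 5.1.** *Let $h(\psi,2W)\le t$ with $t>0$, let $w=w(W)$, and let $0<\theta\le1/2$. Then $W$ is covered by finitely many ellipsoids $W'$ with the following properties, where $c,C$ depend only on $d$.*

(a) *The sets $6W'$ lie in $\frac32W$ and have overlap at most $C$.*

(b) *$h(\psi,6W')\le C\theta\log(1/\theta)\,t$.*

(c) *After translation to a common center, $c\theta W\subset W'\subset\sqrt\theta\,W$.*

(d) *$\sum|W'|^{-1}\le C\theta^{-d}|W|^{-1}$. In particular, there are at most $C\theta^{-d}$ ellipsoids.*

(e) *Put $\chi(W')=\theta w^2/w(W')^2\ge1$. For every ball $B$ of radius $w$,*
$$\sum\chi(W')\,|6W'\cap B|\le Cw^d.$$

*Proof.* For (a)–(d), we normalize affinely so that $W=B_1$, $t=1$, and $0\le\psi\le1$ on $B_2$. Replace $\psi$ by the supremum of its supporting affine functions at points of $B_{3/2}$. It is then 2-Lipschitz on $\mathbb R^d$, and unchanged on $B_{3/2}$.

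Let $g=\psi+|\cdot|^2/2$. Its conjugate $g^*$ has a 1-Lipschitz gradient and satisfies $g^*(p)\ge|p|^2/4-3$. Define the smooth convex function
$$\Lambda(y)=\log\int\exp\Big(\frac{\langle p,y\rangle-g^*(p)}\theta\Big)dp.$$

*Approximation.* Put $\Gamma_y(p)=g(y)+g^*(p)-\langle p,y\rangle\ge0$. For $y\in B_2$ and $p_0\in\partial g(y)$,
$$|p|^2/8-C\le\Gamma_y(p)\le|p-p_0|^2/2.$$
Hence $c\theta^{d/2}\le\int e^{-\Gamma_y/\theta}\le\int e^{-\Gamma_y}\le C$. This gives the first of the following bounds, and the second follows from it by convexity:
$$|\theta\Lambda-g|\le C\theta\log(1/\theta)\ \text{ on }B_2,\qquad|\nabla\Lambda|\le C/\theta\ \text{ on }B_{3/2}.\tag{8}$$

*The Hessian.* The derivatives of $\Lambda$ at $y$ are the cumulants of $p/\theta$, where $p$ has the log-concave density proportional to $e^{-\Gamma_y/\theta}$. Since $\nabla^2\Gamma_y\preceq I$, the Fisher information of this density is at most $I/\theta$. The Cramér–Rao inequality gives $\operatorname{Cov}(p)\succeq\theta I$, that is,
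$$\nabla^2\Lambda\succeq I/\theta.\tag{9}$$

A centered real log-concave variable $\zeta$ satisfies $E\zeta^3\le2(E\zeta^2)^{3/2}$ [Bubeck and Eldan, 2015, Lemma 2]. So $\Lambda$ is self-concordant. Write $\|v\|_y^2=\langle\nabla^2\Lambda(y)v,v\rangle$. By [Nesterov and Nemirovskii, 1994, Theorem 2.1.1],
$$\|x-y\|_y\le\tfrac12\quad\Longrightarrow\quad\tfrac12\|\cdot\|_y\le\|\cdot\|_x\le2\|\cdot\|_y.\tag{10}$$

*The covering.* Choose a maximal subset of $B_1$ whose distinct points satisfy
$$\max\{\|y-y'\|_y,\|y-y'\|_{y'}\}\ge1/12.$$
It is finite by compactness. The ellipsoids $W'=\{y+v:\|v\|_y\le1/12\}$ centered at its points cover $B_1$.

(a) By (9), $6W'\subset B(y,\sqrt\theta/2)\subset B_{3/2}$. Suppose that $x$ belongs to several sets $6W'$. By (10), their centers lie within distance 1 of $x$ and are $1/24$-separated, in the norm $\|\cdot\|_x$. This bounds the overlap.

(b) By (10), $h(\Lambda,6W')\le1$. Now use (8) and $h(\psi,6W')\le h(g,6W')$.

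(c) The outer inclusion follows from (9). If $\|v\|_y=1/2$, then (10) and (8) give
$$\tfrac1{16}\le\langle\nabla\Lambda(y+v)-\nabla\Lambda(y),v\rangle\le C|v|/\theta.$$
This is the inner inclusion.

(d) On $W'$, the determinant of $\nabla^2\Lambda$ is comparable to $|W'|^{-2}$. Since $\nabla\Lambda$ is injective,
$$\sum|W'|^{-1}\le C\int_{B_{3/2}}\det\nabla^2\Lambda=C|\nabla\Lambda(B_{3/2})|\le C\theta^{-d}.$$

(e) Express $\Lambda$ in the original coordinates. Then $|\nabla\Lambda|\le C/(\theta w)$ on $\frac32W$, and $\operatorname{tr}\nabla^2\Lambda\ge c\,w(W')^{-2}$ on $6W'$. The convex set $B\cap\frac32W$ has perimeter at most $Cw^{d-1}$. By (a) and the divergence theorem,
$$\sum\frac{|6W'\cap B|}{w(W')^2}\le C\int_{B\cap\frac32W}\operatorname{tr}\nabla^2\Lambda\le\frac{Cw^{d-2}}\theta.\qquad\square$$

**Cutting an ellipsoid.** Let $W'$ have semi-axes $a_i$, let $\rho\ge w(W')$, and put
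$$N=\prod_i\max(1,a_i/\rho)\le\max\{1,a(W')/\rho\}^{d-1}.\tag{11}$$
Consider the ellipsoid with the same axes and with semi-axes $\min(a_i,\rho)$. A maximal 1-separated subset of $W'$, for the norm of this ellipsoid, gives a cover of $W'$ by at most $CN$ of its translates $W''$. They satisfy
$$|W''|=|W'|/N,\qquad w(W'')=w(W'),\qquad a(W'')\le\rho.$$
The sets $2W''$ lie in $3W'$ and have bounded overlap. We call this operation *cutting $W'$ at length $\rho$*.

### 5.2 A concentration lemma for the warp

Fix a ball $B^*$ which contains the 3-neighborhood of $\Phi([0,1]^d)$ for all realizations. Let $r>0$ be small and $\ell=\log(1/r)$. Dyadic cubes are half-open. A set is called *$k$-simple* if it is obtained from $[0,1]^d$ by removing at most $k$ dyadic cubes with sides in $[r,1]$.

The next lemma bounds the warped mass of an ellipsoid by its mass under a smoothed measure, after a few cubes are discarded.

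**Lemma 5.2.** *Let $\mu$ be a finite measure on $[0,1]^d$. For $r\le r_0$, with $r_0$ independent of $\mu$, the following holds with probability at least $1-e^{-\ell^2}$.*

*For every $k\ge1$, every $k$-simple set $\Omega$, every $j\ge0$ with $2^{-j}\ge r$, and every ellipsoid $W\subset B^*$ with $w(W)\ge r$, there is a union $H$ of at most $k\ell^3$ dyadic cubes of side $2^{-j}$ such that*
$$\mu\big((\Omega\setminus H)\cap\Phi^{-1}W\big)\le\frac{k\ell^3}{\varepsilon_j^{d}}\int_\Omega\big|2W\cap B(\Phi(u),2\sqrt d\,\varepsilon_j)\big|\,\mu(du).$$

*Proof.* Round the center and the defining matrix of $\frac32W$ to multiples of $cr$. This gives a deterministic family of at most $r^{-C}$ ellipsoids such that each $W$ satisfies $W\subset\widetilde W\subset2W$ for some member $\widetilde W$.

Fix $k,\Omega,j,\widetilde W$ and one of the $2^d$ classes of $\mathbb Z^d$ modulo 2. Condition on all coefficients in (1), except the $\xi_{j,z}$ with $z$ in this class. On the cube $I_z=2^{-j}(z+[0,1)^d)$ we have
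$$\Phi=\Phi^\circ+\varepsilon_j\xi_{j,z},$$
where $\Phi^\circ$ is now fixed. The masses $m_z=\mu(\Omega\cap I_z\cap\Phi^{-1}\widetilde W)$ are therefore conditionally independent.

Let $\lambda$ be the sum of their conditional means. For $u\in I_z$, the point $\Phi(u)$ is conditionally uniform on a cube of side $2\varepsilon_j$. That cube always lies in $B(\Phi(u),2\sqrt d\,\varepsilon_j)$. So, for every realization,
$$\lambda\le\varepsilon_j^{-d}\int_\Omega|\widetilde W\cap B(\Phi(u),2\sqrt d\,\varepsilon_j)|\,\mu(du).$$

If $\lambda=0$, all the $m_z$ vanish almost surely. Otherwise, $\sum_z\min(m_z/\lambda,1)$ is a sum of independent variables in $[0,1]$, with total mean at most one. Its exponential has mean at most $e^{e-1}$. Hence the sum is less than $Q:=2^{-d}k\ell^3$, except with probability $e^{2-Q}$.

In that case, fewer than $Q$ cubes have $m_z\ge\lambda$, and we put these in $H$. The other cubes carry total mass at most $Q\lambda$. Summing over the $2^d$ classes gives the inequality.

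For given $k$, there are at most $e^{Ck\ell}$ choices of $\Omega$, $j$, $\widetilde W$ and the class. The total probability of failure is at most
$$\sum_{k\ge1}\exp(2+Ck\ell-2^{-d}k\ell^3)\le e^{-\ell^2}$$
for small $r$. □

### 5.3 Proofs of the main results

#### 5.3.1 Proof of Theorem 2.1

Fix $0<\eta<1/4$ with $\kappa^*-(2d+4)\eta>\kappa$, where $\kappa^*=\kappa^*(\sigma)$. For small $r$, put
$$L=r^{-\eta},\qquad\theta=r^{\eta^2}\ge1/L,\qquad\rho(w)=(Lw)^{1/(1+\alpha)}.$$
We write $f\lessapprox g$ for $f\le C\ell^Cg$, where $C$ may depend on $\eta,\sigma,K$.

We work on the event of Lemma 5.2, which does not depend on $\psi$. Let $\psi$ be any convex 1-Lipschitz function. The proof is an induction on scales, organized as a tree of ellipsoids.

**Step 1: The tree.** A *node* is a triple $(W,\Omega,t)$, where $\Omega$ is a simple set and $W$ is an ellipsoid with
$$2W\subset B^*,\qquad 2r\le w(W)\le1,\qquad a(W)\le\rho(w(W)),\qquad h(\psi,2W)\le t.$$
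We attach to it the width $w=w(W)$ and the quantities
$$m=\mu(\Omega\cap\Phi^{-1}(2W)),\qquad J=\int_{\Omega\cap\Phi^{-1}W}\omega_r\psi(\Phi(u))\,\mu(du),\qquad\mathcal I=t\,m^{1-1/d}\,|W|^{-1/d}.$$

The roots are boundedly many unit balls which are centered in $\Phi([0,1]^d)$ and cover it, with $\Omega=[0,1]^d$ and $t=4$. A node is *terminal* if $w\le L^2r$.

For each other node, we construct children whose widths lie in $[cw/L,\sqrt\theta\,w]$ and which satisfy
$$J\le\sum_{\text{children}}J'',\qquad\sum_{\text{children}}\mathcal I''\,(w'')^{2d\eta}\lessapprox\mathcal I\,w^{2d\eta}.\tag{12}$$
For small $r$, these widths are at least $2r$. The tree has at most $2/\eta^2+1$ generations. In generation $i$, the set $\Omega$ will be $(2\ell^3)^i$-simple. Thus the factors $k\ell^3$ from Lemma 5.2 are always $\lessapprox1$.

**Step 2: Light children.** Apply Lemma 5.1 to $\psi$ and $W$, with parameter $\theta$. Let $j\ge0$ be the least integer with $2^{-j(1+\alpha)}\le w$. Then
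$$\varepsilon w/4\le\varepsilon_j,\qquad2\sqrt d\,\varepsilon_j\le w/4,\qquad r\le2^{-j}\le\rho_0:=w^{1/(1+\alpha)}.$$

For each $W'$ in the cover, apply Lemma 5.2 to $\Omega$, $j$ and $3W'$. It gives a union $H_{W'}$ of $\lessapprox1$ cubes such that
$$m_{W'}:=\mu\big((\Omega\setminus H_{W'})\cap\Phi^{-1}(3W')\big)\lessapprox w^{-d}\int_\Omega|6W'\cap B(\Phi(u),w/4)|\,\mu(du).$$
By (a), the integrand vanishes unless $\Phi(u)\in2W$. So (e) gives
$$\sum_{W'}\chi(W')\,m_{W'}\lessapprox m.\tag{13}$$

Cut each $W'$ at length $\rho(w')$, where $w'=w(W')$. By (c), $a(W')\le\sqrt\theta\,\rho(w)$. Moreover $\rho(w')\ge\rho(w)\,w'/w$. Hence $a(W')/\rho(w')\le\chi(W')^{1/2}$, and the number in (11) satisfies
$$N^2\le\chi(W')^{d-1}.$$

The *light children* are the triples $(W'',\Omega\setminus H_{W'},C\ell\theta t)$ given by the pieces $W''$. They are nodes, by (a), (b) and (c).

For the pieces of one $W'$, we have $\sum m''\le Cm_{W'}$ and $\sum|W''|^{-1}\le CN^2|W'|^{-1}$. Hölder's inequality gives
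$$\sum_{W''}(m'')^{1-1/d}|W''|^{-1/d}\le C\big(\chi(W')\,m_{W'}\big)^{1-1/d}\,|W'|^{-1/d}.$$
The cost of cutting is thus matched by the gain in (13). Hölder's inequality over $W'$, together with (13) and (d), yields
$$\sum_{\text{light}}\mathcal I''\lessapprox\theta t\,m^{1-1/d}\big(\theta^{-d}|W|^{-1}\big)^{1/d}=\mathcal I.$$

**Step 3: Heavy children.** Altogether, $\lessapprox\theta^{-d}$ cubes were discarded in Step 2. Let $I$ be one of them with $\Phi(I)\cap W\neq\emptyset$, and choose $y_0$ in this intersection. Then $\Phi(I)\subset B(y_0,2\sqrt d\,\rho_0)$. Put
$$\psi_I(y)=\psi(y)+\frac{t}{L\rho_0}|y-y_0|.$$
Since $a(W)\le L\rho_0$, we have $h(\psi_I,2W)\le5t$. Apply Lemma 5.1 to $\psi_I$ and $W$, with parameter $1/L$. Keep the ellipsoids $W'$ which meet $\Phi(I)$.

These ellipsoids are short. Indeed, take $y\in W'\cap\Phi(I)$, and let $v$ be a longest semi-axis vector of $W'$. Then $y\pm v\in2W'$, and (b) gives
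$$\frac{t}{L\rho_0}\big(2|v|-4\sqrt d\,\rho_0\big)\le\psi_I(y+v)+\psi_I(y-v)-2\psi_I(y)\lessapprox\frac tL.$$
So $a(W')\lessapprox\rho_0$. On the other hand, (c) gives $w(W')\ge cw/L$, and hence $\rho(w(W'))\ge c\rho_0$. Cutting $W'$ at length $\rho(w(W'))$ therefore has $N\lessapprox1$.

The *heavy children* attached to $I$ are the triples $(W'',\Omega,C\ell t/L)$ given by the pieces. They are nodes, since the second differences of $\psi$ are at most those of $\psi_I$. By Hölder's inequality, (a) and (d), they satisfy
$$\sum\mathcal I''\lessapprox\frac tL\,m^{1-1/d}\big(L^d|W|^{-1}\big)^{1/d}=\mathcal I.$$
Their widths are at most $L^{-1/2}w$, so that
$$(w''/w)^{2d\eta}\le L^{-d\eta}=\theta^d.$$
This factor compensates the number of discarded cubes, which proves the second part of (12).

For the first part, let $u\in\Omega\cap\Phi^{-1}W$. Then $\Phi(u)$ lies in some $W'$ of Step 2. If $u\notin H_{W'}$, then $u$ is counted by a light child. Otherwise it lies in a discarded cube, and is counted by a heavy child.

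**Step 4: Terminal nodes.** At any node, $B(y,r)\subset\frac32W$ for $y\in W$, because $r\le w/2$. Hence $\omega_r\psi\le4t/w$ on $W$, and
$$J\le\frac{4tm}w=4\,\mathcal I\,\frac{(m|W|)^{1/d}}w.$$
By (2) and the Lipschitz bound on $\Phi^{-1}$, we have $m\le C\rho(w)^\sigma$. Also $|W|\le Cw\rho(w)^{d-1}$. At a terminal node, it follows that
$$J\le C\,\mathcal I\,\big(\rho(w)^{\sigma+d-1}w^{1-d}\big)^{1/d}\le C\,\mathcal I\,L^2w^{\kappa^*}\le C\,\mathcal I\,L^4r^{\kappa^*}.$$

Iterate (12) over the bounded number of generations. Since all widths are at least $r$, we get $\sum_{\text{terminal}}\mathcal I\lessapprox r^{-2d\eta}$. Therefore
$$\int\omega_r\psi(\Phi(u))\,\mu(du)\lessapprox r^{\kappa^*-(2d+4)\eta}.$$

**Step 5: Moments.** By the choice of $\eta$, there is $r_1=r_1(\kappa,\sigma,K)$ such that, for $r\le r_1$,
$$\mathbb P\Big(\sup_\psi\int\omega_r\psi\circ\Phi\,d\mu>r^\kappa\Big)\le e^{-\log^2(1/r)}.$$
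The supremum is measurable: the integral is upper semicontinuous in $(\psi,\Phi)$, and the functions $\psi$ with $\psi(0)=0$ form a compact set.

Apply this to $r=2^{-i}$, and use that $\omega_r\psi$ is nondecreasing in $r$ and at most 2. For all large $i_0$,
$$\mathbb P(M_\mu>C2^{i_0})\le\sum_{i\ge i_0}e^{-(i\log2)^2}.$$
This bounds every moment of $M_\mu$. □

#### 5.3.2 Proof of Theorem 2.3

We use the following criterion for the absence of a map.

**Lemma 5.3.** *Let $Y$ be bounded and let $(Y,S)$ be the optimal coupling. Let $A$ be a Borel set of points $y$ for which some $n\ne0$ satisfies $\langle n,y'-y\rangle\le0$ for all $y'\in\operatorname{supp}P^Y$. Then, for $P^Y$-almost every $y\in A$, the law of $|S|$ given $Y=y$ has no atom.*

*Proof.* We have $Y=\nabla\varphi(S)$, where
$$\varphi(s)=\max_{y\in\operatorname{supp}P^Y}\{\langle s,y\rangle-\psi(y)\}$$
and $\psi$ is the conjugate potential. The function $\varphi$ is differentiable at $s$ exactly when the maximizer is unique. If $y\in A$ is the unique maximizer at $s$, it remains so at $s+\lambda n$ for $\lambda\ge0$. Thus the face $\{\nabla\varphi=y\}$ has dimension $k\ge1$.

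By [Caravenna and Daneri, 2010], the conditional measures of Lebesgue measure on the faces of a convex function are equivalent to the Hausdorff measures of the corresponding dimensions. Since $P^S$ is equivalent to Lebesgue measure on $B_1$, the same holds for $P^S$ within $B_1$. A sphere meets a $k$-dimensional affine space in a set of zero $k$-dimensional measure, which proves the claim. □

**Part 1.** Put $\beta=\sigma/(d-1)<\alpha$. Let $\mathcal C\subset[0,1]$ be the symmetric Cantor set with two pieces and ratio $2^{-1/\beta}$. The $\alpha$th powers of its gap lengths are summable. Hence there is a convex $C^1$ function $f$ on $[0,1]$ with
$$f''=\operatorname{dist}(\cdot,\mathcal C)^{\alpha-1}\quad\text{a.e.}$$
For $x\in\mathcal C$ we have $f''(x')\ge|x'-x|^{\alpha-1}$, and so
$$f(x')-f(x)-f'(x)(x'-x)\ge c|x'-x|^{1+\alpha}.$$

For $\delta>0$, let $\Sigma$ be the graph of $\delta\sum_{i<d}f(x_i)$ over $\mathcal C^{d-1}$. The lift $\mu$ of the product Cantor measure satisfies (2). The downward unit normals $n(u)$ to the graph satisfy, for some $c>0$,
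$$\langle n(u),u'-u\rangle\le-c|u'-u|^{1+\alpha}\qquad(u\in\Sigma,\ u'\in\operatorname{supp}\mu).\tag{$*$}$$
Both properties persist, with other constants, under a similarity which places $\Sigma$ in $[0,1]^d$.

Let $\varepsilon_*=\min(1,c)/2$ and $n'=D\Psi(u)^{-\top}n(u)$. Then $|n'|\le2$, and Taylor's formula gives
$$\langle n',\Psi(u')-\Psi(u)\rangle\le(2\varepsilon_*-c)|u'-u|^{1+\alpha}\le0.$$
Lemma 5.3 applies with $A=\Psi(\Sigma)$.

**Part 2.** It suffices to find a copula measure which charges $\Sigma$ and satisfies $(*)$.

Choose $1<\sigma<\alpha(d-1)$ above. The measure then has finite 1-energy, so its projection on almost every line is absolutely continuous [Mattila, 1995, Theorem 9.7]. For small $\delta$, we can therefore rotate it so that all $d$ marginals are absolutely continuous, and all the $n(u)$ are within $1/(8d)$ of $e=(1,\dots,1)/\sqrt d$. Shrink and translate $\Sigma$ into $[1-1/(4d),1]^d$.

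Restrict the measure to a set of positive mass on which the $d$ marginal densities are bounded, and multiply it by a small constant. This gives a nonzero measure $\mu_0$ on $\Sigma$ whose marginals are dominated by Lebesgue measure.

Let $\mu_1$ be a coupling of the residual marginals in which the first two coordinates are countermonotone. Then $\mu=\mu_0+\mu_1$ is a copula measure. Each residual marginal has at least half of its mass in $[0,1/2]$, so $\min(u_1',u_2')\le1/2$ on $\operatorname{supp}\mu_1$. For $u\in\Sigma$ and $u'\in\operatorname{supp}\mu_1$, it follows that
$$\langle e,u'-u\rangle\le-\frac1{4\sqrt d},\qquad\langle n(u),u'-u\rangle\le-\frac1{8\sqrt d}.$$
So $(*)$ holds for $\mu$, with a smaller constant.

**Part 3.** Let $Y=\Phi(T,\dots,T)$, with $T$ uniform, be optimally coupled with $S$, and let $\psi$ be the 1-Lipschitz potential. Divide $[0,1]$ into $N$ equal intervals $I_j$, and put $p_j=P(T\in I_j,|S|>1/2)$. Then $p_j\le1/N$ and $\sum_jp_j=1/2$.

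Take $r=2\sqrt d/N$. When $T\in I_j$, the set $\partial\psi(B(Y,r))\setminus B_{1/2}$ has $P^S$-mass at least $p_j$. The density of $P^S$ is bounded outside $B_{1/2}$, so this set has diameter at least $cp_j^{1/d}$. Hence
$$E\,\omega_r\psi(Y)\ge\frac cN\sum_jp_j^{1/d}\ge\frac c2N^{-1/d}.\qquad\square$$

#### 5.3.3 Proof of Theorem 3.2

Write $\psi=\psi_F$ and $S=R_F(X,V)$. Let $p\in\{1,\infty\}$. On an extension of the probability space, couple $U'$ with $U$ optimally for $\mathcal W_p$. Put $Y'=\Phi(U')$, and let $S'\sim P^S$ be optimally coupled with $Y'$.

Consider the duality gap $\Gamma=\psi(Y)+\psi^*(S')-\langle Y,S'\rangle$. Since $S$ and $S'$ have the same law, and $(Y',S')$ is optimal,
$$E\Gamma=E\langle Y,S-S'\rangle\le E\langle Y-Y',S-S'\rangle.$$
Let $e$ be a unit vector in the direction of $S'-S$. For $r>0$,
$$\psi^*(S')\ge\langle S',Y+re\rangle-\psi(Y+re),\qquad\psi(Y+re)\le\psi(Y)+r\langle S,e\rangle+r\,\omega_r\psi(Y).$$
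So $\Gamma\ge r(|S-S'|-\omega_r\psi(Y))$, and therefore
$$E|S-S'|\le E\,\omega_r\psi(Y)+r^{-1}E\big[|Y-Y'|\,|S-S'|\big].\tag{14}$$

Suppose that $r\ge4\sqrt d\,\varrho_p$. Then $\Phi(G'(X,V))\in B(Y,r)$, so
$$|R_{F'}(X,V)-S'|\le\omega_r\psi_{F'}(Y)+2\cdot\mathbf 1\{|Y-Y'|>r\}.\tag{15}$$
By (3), the oscillations in (14) and (15) both have mean at most $M_Fr^\kappa$.

For $p=\infty$, we have $|Y-Y'|\le r/2$, and the last term of (14) is absorbed by the left side. Thus $D\le3M_Fr^\kappa$. Let $r\downarrow4\sqrt d\,\varrho_\infty$.

For $p=1$, we get $D\le2M_Fr^\kappa+8\varrho_1/r$. If $\varrho_1\le1$, let $r\downarrow4\sqrt d\,\varrho_1^{1/(1+\kappa)}$. If $\varrho_1>1$, use $D\le2$.

It remains to prove (7). Let $X'\sim F'$ be independent of $V$, and put $\widetilde U=G(X',V)$. Comparing $\widetilde U$ with $G'(X',V)$ gives
$$\mathcal W_1(P^{\widetilde U},P^{U'})\le\sqrt d\,\max_i\|G_i-G'_i\|_\infty.$$
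Let $\mathcal D_j$ be the partition of $[0,1]^d$ into $2^{jd}$ congruent cubes. The dyadic bound for $\mathcal W_1$ [Weed and Bach, 2019, Proposition 1] yields, for every $k\ge0$,
$$\varrho_1\le C\Big(\max_i\|G_i-G_i'\|_\infty+2^{-k}+\sum_{j=1}^k2^{-j}\sum_{I\in\mathcal D_j}|P^{\widetilde U}(I)-P^U(I)|\Big).\tag{16}$$

Put $\Delta=\|F-F'\|_\infty$. For fixed $v$, the set $\{x:G(x,v)\in I\}$ is a product of intervals. Each difference in the last sum is therefore at most $2^d\Delta$. Choosing $2^{-k}$ comparable to $\Delta^{1/d}$ gives $\varrho_1\le C\Delta^{1/d}$. □

#### 5.3.4 Proof of Theorem 4.1

1. The ergodic theorem and a finite bracketing of the lower orthants give $\|F_n-F\|_\infty\to0$ almost surely. Apply (7) and (6).

2. Take $F'=F_n$ in (16). Then $P^{\widetilde U}(I)$ is an average of $n$ independent variables in $[0,1]$ with mean $P^U(I)$. Hence
$$\mathbb E\sum_{I\in\mathcal D_j}|P^{\widetilde U}(I)-P^U(I)|\le\sum_{I\in\mathcal D_j}\sqrt{P^U(I)/n}\le2^{jd/2}n^{-1/2}.$$
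The marginal term in (16) has mean $O(n^{-1/2})$. With $2^k$ comparable to $n^{1/d}$, we obtain $\mathbb E\varrho_1\le Cn^{-1/d}\log n$. The variables $M_F$ and $\varrho_1$ are independent, so Theorem 3.2 and Jensen's inequality give the claim.

3. Combine (7) with the inequality $\mathbb P(\sqrt n\,\|F_n-F\|_\infty>\lambda)\le C_de^{-\lambda^2}$ of [Kiefer, 1961], which holds for every $F$. □

#### 5.3.5 Proof of Proposition 4.2

Let $P_0$ be the law of $(T,T,U_3,\dots,U_d)$, where $T,U_3,\dots,U_d$ are independent and uniform on $[0,1]$. It is a copula measure carried by a hyperplane. By Lemma 5.3, for almost every $x$, its membership function $\tau\mapsto z^0_\tau(x)$ increases continuously from 0 to 1. Hence
$$c_0:=\int_0^1\!\!\int\min(z^0_\tau,1-z^0_\tau)\,dP_0\,d\tau>0.$$

Let $f$ be a positive continuous density on $[0,1]$ which is approximately differentiable only on a null set; such functions exist by [Jarník, 1934]. Let $P'$ have density $f(x_2)$ on the cube. Put
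$$P_1=(1-\lambda)P_0+\lambda P',\qquad\lambda=1/(2n+2).$$
The marginals of $P_1$ are uniform, except the second, whose c.d.f. $G_2$ has derivative $1-\lambda+\lambda f$. The copula step for $P_1$ sends $P_0$ to the law $\nu$ of $(T,G_2(T),U_3,\dots,U_d)$.

We claim that every convex $\psi:\mathbb R^d\to\mathbb R$ is differentiable $\nu$-almost everywhere. The measure $\nu$ is absolutely continuous on a $C^1$ hypersurface transversal to the second coordinate axis. By Rademacher's theorem, $\psi$ has tangential derivatives $\nu$-almost everywhere. By convexity, it remains to show that $\partial_2\psi$ exists $\nu$-almost everywhere.

We argue as in [Zajíček, 1979]. For rational $q$, consider the convex function
$$g_q(y_1,y_3,\dots,y_d)=\min_{|t|\le2}\{\psi(y_1,t,y_3,\dots,y_d)-qt\}.$$
If $\partial_2^-\psi(y)<q<q'<\partial_2^+\psi(y)$, then both minima are attained at $t=y_2$. Hence $y_2=(g_q-g_{q'})/(q'-q)$.

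Suppose that this happens with positive $\nu$-probability for some $q,q'$. By Fubini's theorem, $G_2$ agrees with a difference of convex functions on a set of positive measure. Almost everywhere on that set, $f$ then agrees with a function of locally bounded variation, and so is approximately differentiable. This contradicts the choice of $f$ and proves the claim.

The membership functions of $P_1$ therefore take only the values 0 and 1, $P_0$-almost everywhere. Moreover,
$$P_1^{\otimes(n+1)}\ge(1-\lambda)^{n+1}P_0^{\otimes(n+1)}\ge\tfrac12P_0^{\otimes(n+1)}.$$
By the triangle inequality, the risks of any estimator under $P_0$ and under $P_1$ add up to at least $c_0/2$. The proposition follows with $c=c_0/4$. □
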